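# FIXED-DECODER LOCAL BASIS NEURAL FIELDS: A SHORT PROOF OF THE ORDER OF ACCURACY FOR VALUES AND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Local Basis Neural Field (LBNF) blends local polynomials with normalized Gaussian weights and passes the result through a small neural decoder. With degree $p$ and anchor spacing $h$, LBNFs are known to approximate smooth targets to order $h^{p+1}$. The existing proof bounds moments of the weights by counting anchors in annuli, then transfers the estimate through decoders that approach a linear map. We give a shorter proof, under the same hypotheses, that needs neither step. We fix one invertible decoder and approximate the preimage of the target, so that there is no decoder error to control. The remaining error is dominated by the single integral $\int_{\mathbb{R}^d}e^{-|\mathbf y|}\,d\mathbf y$, whatever the value of $p$. The same parameters and the same integral give the rates for derivatives and for truncated neighborhoods. The constant in the value estimate is explicit, and the decoder is independent of $h$.

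## 1 INTRODUCTION

Neural fields for scientific data are often differentiated after they are fitted, so one would like to know how fast both their values and their derivatives converge under refinement. Anonymous (2027) introduced LBNFs with this aim. Their main theorem states that, on quasi-uniform anchors in a bounded convex domain, degree-$p$ LBNFs approximate every $C^{p+1}$ target with uniform error $\mathcal O(h^{p+1})$.

Two features separate this theorem from the classical partition-of-unity (PoU) estimate: the weights have unbounded support, and the decoder is nonlinear. The original proof develops a tool for each. For the weights, it divides space into annuli, bounds the number of anchors in each, and sums a series to obtain moment bounds. A second family of moment bounds handles the differentiated weights. For the decoder, it proves an inheritance lemma with an additive error term, constructs $\tanh$ networks converging to a linear readout, and selects a sufficiently accurate network for each $h$.

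We replace these tools with two observations.

- **The decoder only has to be invertible.** If $f=D\circ g$ and the encoder approximates $g$, then the output approximates $f$ by the mean value theorem. Thus $D$ can be chosen once, and no limit of networks is needed.
- **One integral suffices.** At distance $rh$ from an anchor, the Taylor remainder is $\mathcal O(h^{p+1}e^{r})$ and the Gaussian is $\mathcal O(e^{-2r})$. This leaves a sum of terms $e^{-r}$ over separated points, which is bounded by a multiple of the corresponding integral.

The complete proof of the theorem consists of the construction in Sec. 3.2 and the three displays in Appendices A.1 and A.2. It uses only elementary calculus.

## 2 RELATED WORK

Normalized blending of scattered data goes back to Shepard (1968), and Farwig (1986) analyzed blends of Taylor polynomials with inverse-distance weights. Writing the global error as an average of local errors is the basis of PoU methods (Melenk & Babuška, 1996) and of the estimate for POUnets (Lee et al., 2021). The latter estimate depends on the diameters of the supports, so it gives no rate for Gaussians. Analyses of globally supported weights commonly count points in shells, as in Cappellazzo & De Marchi (2024, Theorem 3.1) for scattered data and He et al. (2026, Lemma D.1) for Gaussian gates on a grid. The closest work, and the only earlier proof of the LBNF theorem that we know, is Anonymous (2027). We keep its use of Taylor polynomials and its nearest-anchor lower bound on the normalizing sum.

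Both of our replacements have precedents elsewhere. Kratsios & Bilokopytov (2020) use a right inverse of a fixed readout map to transfer universal approximation, and Fan et al. (1995) fit local polynomials after applying a link function. Dominating a Gaussian by an exponential is standard and appears in Cappellazzo & De Marchi (2024, proof of Theorem 4.1). Comparing a sum with an integral over disjoint balls is also standard. Our contribution is to show that these devices make the auxiliary results of the original LBNF analysis unnecessary.

## 3 METHODS

Let $\Omega\subset\mathbb R^d$ be a bounded convex domain, let $p\ge0$ be an integer, and let $f\in C^{p+1}(\overline\Omega)$. We take $f$ to be scalar, since vector-valued targets can be treated one component at a time. We write $|\cdot|$ for the Euclidean norm. Below we recall the model (Sec. 3.1), choose its parameters (Sec. 3.2), and state the estimates (Sec. 3.3).

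### 3.1 LBNF Design

An anchor set $\mathcal A_h=\{\mathbf a_1,\dots,\mathbf a_N\}\subset\Omega$ has fill distance and separation distance

$$h=\sup_{\mathbf x\in\Omega}\min_i|\mathbf x-\mathbf a_i|,\qquad q=\tfrac12\min_{i\ne j}|\mathbf a_i-\mathbf a_j|.$$

A refining family of such sets is *quasi-uniform* if $h\le\rho q$ for a fixed constant $\rho$, which we may take to be at least $1$. For a bandwidth $\kappa h$ with $\kappa>0$, put

$$r_i(\mathbf x)=\frac{|\mathbf x-\mathbf a_i|}{h},\qquad \psi_i=e^{-r_i^2/(2\kappa^2)},\qquad Z=\sum_i\psi_i .$$

Each anchor stores a vector $\mathbf q_i$ of $F$ polynomials of degree at most $p$. As in the original proof, features are aggregated by summation. The untruncated LBNF is then

$$\hat f_\Theta(\mathbf x)=D_\theta\Big(\frac1{Z(\mathbf x)}\sum_i\psi_i(\mathbf x)\,\mathbf q_i(\mathbf x)\Big),\tag{1}$$

where $D_\theta$ is a multilayer perceptron (MLP) with $\tanh$ activations and an affine output layer.

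### 3.2 Choice of Decoder and Local Polynomials

Define

$$B=1+2\|f\|_{L^\infty(\Omega)},\qquad D(t)=B\tanh(\tanh t),\qquad g=D^{-1}\circ f.\tag{2}$$

The decoder $D$ has two hidden layers with one active unit each, which is the architecture used in the original proof. It satisfies $0<D'\le B$, so it has a smooth inverse on $(-B\tanh1,\,B\tanh1)$. This interval contains $f(\overline\Omega)$ because $\tanh1>1/2$. Hence $g\in C^{p+1}(\overline\Omega)$.

Let $T_i$ be the degree-$p$ Taylor polynomial of $g$ at $\mathbf a_i$. Store $\mathbf q_i=(T_i,0,\dots,0)$ at anchor $i$, and apply $D$ to the first channel. For these parameters, which we denote by $\Theta_h$,

$$f=D\circ g,\qquad \hat f_{\Theta_h}=D\circ s,\qquad s=\frac1Z\sum_i\psi_iT_i.\tag{3}$$

Finally, let $M$ be the supremum of $|\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_{p+1}}g|$ over $\Omega$ and over all unit vectors $\mathbf v_1,\dots,\mathbf v_{p+1}$. It is finite, and none of $B$, $D$, $g$, $M$ depends on $h$.

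### 3.3 Approximation Properties

The following is Theorem 1 of Anonymous (2027), with the parameters and the constant made explicit.

**Theorem 1** (Approximation order with a fixed decoder)**.** *Suppose that $\Omega$ is bounded and convex, $f\in C^{p+1}(\overline\Omega)$, the family $\{\mathcal A_h\}$ is quasi-uniform, and $\kappa>0$. Then the untruncated LBNFs in equation 3 satisfy*

$$\|f-\hat f_{\Theta_h}\|_{L^\infty(\Omega)}\le C_0\,BM\,h^{p+1},\qquad C_0=d!\,\rho^d\exp\Big(1+2\kappa^2+\frac1{2\kappa^2}\Big).\tag{4}$$

*Proof sketch.* The error is at most $BZ^{-1}\sum_i\psi_i|g-T_i|$, and the $i$th summand is $\mathcal O(h^{p+1}e^{-r_i})$. The nearest anchor bounds $Z$ from below, and an integral bounds $\sum_ie^{-r_i}$ from above. Appendix A.2 gives the full proof.

**Corollary 1** (Simultaneous derivative orders)**.** *In the setting of Theorem 1, the same parameters satisfy*

$$\|f-\hat f_{\Theta_h}\|_{W^{\nu,\infty}(\Omega)}\le Ch^{p+1-\nu}\qquad\text{for all integers }0\le\nu\le p+1,\tag{5}$$

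*where $C$ is independent of $h$.*

*Proof sketch.* In the variable $\mathbf x/h$, differentiation preserves the bounds on $\psi_i$ and $g-T_i$ up to constants. Thus $h^{-(p+1)}(s-g)$ is a quotient of two functions with bounded derivatives, and its denominator is bounded below. Appendix A.3 gives the full proof. Appendices A.4 and A.5 extend the results to truncated neighborhoods (Corollary 2) and to arbitrary hidden layers (Corollary 3).

## 4 DISCUSSION AND CONCLUSION

The approximation order of LBNFs follows from Taylor's theorem, one integral comparison, and the mean value theorem. Table 1 lists the steps of the original analysis that this argument removes.

Table 1: **Auxiliary steps in Anonymous (2027) and their replacements.**

| Original step | Replacement |
|---|---|
| Annuli, anchor counts, and a series for each moment | One integral, independent of $p$ and $\kappa$ |
| Moment bounds for differentiated normalized weights | The same integral and the quotient rule |
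| Inheritance lemma with a decoder error term | The identity $f=D\circ g$ |
| Near-identity decoders and their convergence in $C^\nu$ | The single decoder in equation 2 |
| A decoder tolerance for each $h$ | Not needed |

The shorter argument also gives better-behaved parameters. The original decoder is $\eta^{-2}\tanh(\eta\tanh(\eta t))=t-\eta^2t^3/3+\mathcal O(\eta^4)$. For a nonzero target, making its error at most $h^{p+1}$ requires an output weight of order at least $h^{-(p+1)}$. Here the decoder never changes, and the Taylor coefficients $\partial^{\boldsymbol\alpha}g(\mathbf a_i)/\boldsymbol\alpha!$ stay bounded. This is closer to the convergence experiments of Anonymous (2027, App. C.2), in which the decoder is frozen during refinement. Like the original theorem, our results concern the existence of accurate parameters and make no claim that training finds them.

## A PROOFS OF APPROXIMATION RESULTS

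### A.1 Notation and Auxiliary Results

Functions are evaluated at an arbitrary point $\mathbf x\in\Omega$. We write $v_d$ for the volume of the unit ball in $\mathbb R^d$.

**Integral comparison.** The open balls of radius $1/\rho\le1$ centered at the points $(\mathbf a_i-\mathbf x)/h$ are disjoint, because $1/\rho\le q/h$. On the $i$th ball we have $|\mathbf y|\le r_i+1$, and so $e^{-r_i}\le e^{1-|\mathbf y|}$. Averaging over each ball and summing gives

$$\sum_ie^{-r_i}\le\frac{\rho^d}{v_d}\int_{\mathbb R^d}e^{1-|\mathbf y|}\,d\mathbf y=e\,\rho^d\,d\int_0^\infty t^{d-1}e^{-t}\,dt=e\,\rho^d\,d!.\tag{6}$$

### A.2 Proof of Theorem 1

*Proof.* We have

$$|g-T_i|\le Mh^{p+1}e^{r_i},\qquad \psi_i\le e^{2\kappa^2-2r_i},\qquad Z\ge e^{-1/(2\kappa^2)}.\tag{7}$$

The first bound is Taylor's theorem on the segment $[\mathbf a_i,\mathbf x]\subset\Omega$, together with $r^{p+1}/(p+1)!\le e^r$. The second is a rearrangement of $(r_i-2\kappa^2)^2\ge0$. The third holds because a nearest anchor has $r_i\le1$. Since $|D'|\le B$, equations 3, 7 and 6 give

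$$|f-\hat f_{\Theta_h}|\le B|g-s|\le\frac BZ\sum_i\psi_i|g-T_i|\le BMh^{p+1}e^{2\kappa^2+1/(2\kappa^2)}\sum_ie^{-r_i}\le C_0BMh^{p+1}.\qquad\square$$

### A.3 Proof of Corollary 1

*Proof.* Below, $|\boldsymbol\beta|\le p+1$, and constants $C$ are independent of $h$, $i$ and $\mathbf x$. Write $\partial_h^{\boldsymbol\beta}=h^{|\boldsymbol\beta|}\partial^{\boldsymbol\beta}$ for differentiation in the variable $\mathbf x/h$. Then

$$|\partial_h^{\boldsymbol\beta}(g-T_i)|\le Mh^{p+1}e^{r_i},\qquad|\partial_h^{\boldsymbol\beta}\psi_i|\le Ce^{-2r_i}.$$

For $|\boldsymbol\beta|\le p$, the first bound follows as before, since $\partial^{\boldsymbol\beta}T_i$ is the Taylor polynomial of $\partial^{\boldsymbol\beta}g$ of degree $p-|\boldsymbol\beta|$. For $|\boldsymbol\beta|=p+1$, it follows from $\partial^{\boldsymbol\beta}T_i=0$. The second bound holds because $\partial_h^{\boldsymbol\beta}\psi_i$ is $\psi_i$ times a polynomial in $(\mathbf x-\mathbf a_i)/h$ that depends only on $\boldsymbol\beta$ and $\kappa$.

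Put $U=h^{-(p+1)}\sum_i\psi_i(T_i-g)$, so that $s-g=h^{p+1}U/Z$. The product rule and equation 6 give

$$|\partial_h^{\boldsymbol\beta}U|+|\partial_h^{\boldsymbol\beta}Z|\le C\sum_ie^{-r_i}\le C.$$

Since $Z\ge e^{-1/(2\kappa^2)}$, the quotient rule gives $|\partial_h^{\boldsymbol\beta}(U/Z)|\le C$. Using $h\le\operatorname{diam}\Omega$, we obtain

$$\|s-g\|_{W^{\nu,\infty}(\Omega)}\le Ch^{p+1-\nu},\qquad0\le\nu\le p+1.\tag{8}$$

Finally,

$$\hat f_{\Theta_h}-f=(s-g)\,J,\qquad J=\int_0^1D'\big(g+t(s-g)\big)\,dt.$$

By equation 8, the functions $g+t(s-g)$ and their derivatives through order $p+1$ are bounded uniformly in $h$ and $t$. Because $D$ is smooth on $\mathbb R$, the chain rule gives $\|J\|_{W^{p+1,\infty}(\Omega)}\le C$. The product rule and equation 8 now yield equation 5. $\square$

### A.4 Corollary 2 Statement and Proof

**Corollary 2** (Uniformity under truncation)**.** *Let $1\le K\le N$. If the sums defining $s$ and $Z$ are restricted to the $K$ anchors nearest to $\mathbf x$, with ties broken arbitrarily, then equation 4 holds with the same constant.*

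*Proof.* A nearest anchor is retained, so equation 7 remains valid. Deleting terms can only decrease the sum in equation 6. The proof of Theorem 1 therefore applies unchanged. $\square$

This recovers Corollary 2 of Anonymous (2027), with a constant independent of $K$ and no condition on the neighborhood radius.

### A.5 Corollary 3 Statement and Proof

**Corollary 3** (Arbitrary hidden layers)**.** *Let $G:\mathbb R^F\to\mathbb R$ be any nonconstant $\tanh$ MLP with an affine output layer. The rates in Theorem 1 and Corollaries 1 and 2 are attained with a decoder that is independent of $h$ and differs from $G$ only by scaling and shifting its output.*

*Proof.* Choose $\mathbf z_0$ with $\mathbf v=\nabla G(\mathbf z_0)\ne0$. For $B>0$, take the decoder $B\,(G-G(\mathbf z_0))$, and put

$$D(t)=B\big(G(\mathbf z_0+t\mathbf v)-G(\mathbf z_0)\big).$$

Then $D(0)=0$, and $D'>0$ on an open interval $I\ni0$ that does not depend on $B$. Fix $B$ large enough that $D(I)\supset f(\overline\Omega)$, and let $g=(D|_I)^{-1}\circ f\in C^{p+1}(\overline\Omega)$. Store $\mathbf q_i=\mathbf z_0+T_i\mathbf v$ at anchor $i$, where $T_i$ is the Taylor polynomial of this $g$. The normalized weights sum to one, so the encoding is $\mathbf z_0+s\mathbf v$ and equation 3 holds. The function $D$ is smooth and globally Lipschitz, so the preceding proofs apply with its Lipschitz constant in place of $B$. $\square$
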